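\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\dtv}[2]{d_{\rm TV}(#1,#2)}
\newcommand{\PBD}{{\rm PBD}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Moment Matching for Sums of Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two Poisson Binomial distributions with the same first $d$ moments are within total variation distance $4\cdot 2^{-d}$, whatever the number and the expectations of their indicators, and that the worst case is $2^{-d}(1+\Theta(d^{-1/2}))$. When the expectations are confined to a finite union of intervals, the base $1/2$ of the exponential becomes twice the logarithmic capacity of that set. For $d\ge2$ and every prescribed variance of at least $1$, we also determine the worst case up to a factor polynomial in $d$.
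\end{abstract}

\section{Introduction}\label{sec:intro}

Given $p=(p_1,\ldots,p_n)\in[0,1]^n$, toss $n$ independent coins with these biases and count the heads. The law of the count is the {\em Poisson Binomial distribution} $\PBD(p)$. Write $p\sim_d q$ if $\PBD(p)$ and $\PBD(q)$ have the same first $d$ moments, and write $\dtv{p}{q}$ for the total variation distance between them. We ask how much of a Poisson Binomial distribution is left undetermined by its first $d$ moments. For $K\subseteq[0,1]$, let
$$\Delta_d(K):=\sup\big\{\dtv{p}{q}~:~n\ge1,~p,q\in K^n,~p\sim_d q\big\},\qquad \Delta_d:=\Delta_d([0,1]).$$
The answer is that, asymptotically, each additional moment halves the distance.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $d\ge1$ we have $2^{-d}\le\Delta_d\le4\cdot2^{-d}$, and as $d\to\infty$,
\begin{equation}\label{eq:main}
\Delta_d=2^{-d}\left(1+\Theta\big(d^{-1/2}\big)\right).
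\end{equation}
Moreover, for every interval $[a,b]\subseteq[0,1]$ of length $L>0$ and all $d\ge3$:
\begin{enumerate}
\item $L^{d+1}2^{-d}\le\Delta_d([a,b])\le4L^d2^{-d}$;
\item $\Delta_d([a,b])=L^{d+1}2^{-d}\big(1+O(d^{-1/2})\big)$, where the implied constant depends on $L$;
\item $\Delta_d([a,b])=L^{d+1}2^{-d}$ exactly, provided that $(d+1)\min\{a(1-a),b(1-b)\}\ge1$.
\end{enumerate}
\end{theorem}

The question is suggested by the sparse covers of Daskalakis and Papadimitriou~\cite{DP15}. The tool with which they prune their cover, Theorem~3 of their paper, is the inequality
\begin{equation}\label{eq:DP}
\Delta_d([0,1/2])\le13(d+1)^{1/4}2^{-(d+1)/2}.
\end{equation}
To apply it to a general vector, they split the coins at $1/2$ and match the moments of each half separately. Theorem~\ref{thm:main} shows that no splitting is needed: $\log_2(1/\epsilon)+O(1)$ moments of the sum itself are necessary and sufficient to determine it to within $\epsilon$. It also shows that the left side of~\eqref{eq:DP} is $(\frac12+o(1))4^{-d}$, so the true exponent is four times the one in~\eqref{eq:DP}. All our results concern exact equality of moments.

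\smallskip We next outline the proof and state the structural result behind it, Theorem~\ref{thm:exchange}, along with two more of its consequences, Theorems~\ref{thm:variance} and~\ref{thm:capacity}. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:prelim} collects notation and the results that we quote. The four theorems are proved in Sections~\ref{sec:main}--\ref{sec:capacity}, with a few self-contained arguments left to Section~\ref{sec:deferred}.

\subsection{Proof Outline and Additional Results}\label{sec:outline}

We compare $\PBD(p)$ and $\PBD(q)$ by walking from $p$ to $q$ without ever changing the first $d$ moments. Let
$$G_p(z):=\prod_{i=1}^n\big(1+p_i(z-1)\big)=\sum_{k\ge0}e_k(p)(z-1)^k$$
be the generating function of $\PBD(p)$, where $e_k$ is the $k$th elementary symmetric polynomial. For $p,q\in[0,1]^n$, let $J_i$ be the open interval with endpoints $p_i$ and $q_i$, directed from $p_i$ to $q_i$, and put
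$$h_{p,q}:=\sum_{i=1}^n\sgn(q_i-p_i)\,\mathbf 1_{J_i}.$$
Call the pair $(p,q)$ {\em non-crossing} if any two of these intervals with opposite directions are disjoint. Two vectors sorted in increasing order always form a non-crossing pair.

A {\em $d$-exchange} is a passage from $r$ to some $r'\sim_d r$ that changes exactly $d+1$ coordinates, in such a way that their intervals are disjoint and, read from left to right, alternate in direction. The changed coordinates keep their first $d$ power sums, hence their first $d$ elementary symmetric polynomials. Therefore
$$G_{r'}-G_r=\gamma\,(z-1)^{d+1}G_R,$$
where $\gamma=e_{d+1}(r')-e_{d+1}(r)$ is the {\em gain} of the exchange and $R$, its {\em rest}, is the vector of unchanged coordinates.

\begin{theorem}\label{thm:exchange}
Let $d\ge1$, and let $p\ne q$ be a non-crossing pair in $[0,1]^n$ with $p\sim_dq$. Then $p$ can be turned into $q$ by at most $n-d$ successive $d$-exchanges, during which every coordinate moves monotonically. If $\gamma_j$ and $R_j$ are their gains and rests, then
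\begin{equation}\label{eq:decomp}
G_q-G_p=(z-1)^{d+1}\sum_j\gamma_j\,G_{R_j}.
\end{equation}
Moreover, all the gains have the same sign in each of the following cases:
\begin{enumerate}
\item[(a)] $h_{p,q}$ has exactly $d$ sign changes;
\item[(b)] $p,q\in[a,b]^n$, and $p$ maximizes or minimizes $e_{d+1}$ on $\{r\in[a,b]^n: r\sim_dp\}$.
\end{enumerate}
\end{theorem}

We call the set in (b) a {\em fiber} in $[a,b]^n$, and the maximizers and minimizers of $e_{d+1}$ its {\em extreme members}. They are the members with the largest and the smallest $(d+1)$st moment.

The upper bounds of Theorem~\ref{thm:main} follow in two steps. First, by walking through the extreme members, we bound the diameter of a fiber by $2^d\Gamma/(1+V_*)$, where $\Gamma$ is the range of $e_{d+1}$ on the fiber and $V_*$ is a lower bound on the variance of a rest. Second, we show with a polynomial majorant that $4^d\Gamma$ is at most about $1+V_*$. So additional coins widen the range of the next moment, but they also smooth the distribution, and the two effects nearly cancel. The lower bound $2^{-d}$ comes from $d+1$ coins placed at Chebyshev points. To beat it by a factor $1+\Omega(d^{-1/2})$, we add $O(\sqrt d)$ coins of bias $O(1/d)$, for which the widening is stronger than the smoothing.

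\smallskip Theorem~\ref{thm:exchange} also reveals how the worst case depends on the variance. Let $\Delta_{d,\sigma}$ be defined like $\Delta_d$, with the supremum restricted to distributions of variance $\sigma^2$.

\begin{theorem}\label{thm:variance}
There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $\sigma\ge1$,
$$c\,d^{-3/2}\,\rho(\sigma^2/d)^{d-1}\le\Delta_{d,\sigma}\le C\,d^2\,\rho(\sigma^2/d)^{d-1},$$
where
$$\rho(v):=\begin{cases}\sqrt{2v},&0<v\le1/8,\\[2pt] \frac12\,e^{1/4-2v},&1/8\le v\le3/8,\\[2pt] \big(2e(8v-1)\big)^{-1/2},&v\ge3/8.\end{cases}$$
The upper bound holds for all $\sigma>0$.
\end{theorem}

The function $\rho$ attains its maximum $1/2$ only at $v=1/8$. Hence pairs that come close to the worst case have variance $(\frac18+o(1))d$. Our last theorem identifies what is gained by restricting the biases, as in~\eqref{eq:DP}.

\begin{theorem}\label{thm:capacity}
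If $K\subseteq[0,1]$ is a finite union of closed intervals of positive length, then
$$\lim_{d\to\infty}\Delta_d(K)^{1/d}=2\capa(K),$$
where $\capa(K)$ is the logarithmic capacity of $K$.
\end{theorem}

For example, the limit is $\sqrt{a(1-a)}$ for $K=[0,a]\cup[1-a,1]$ with $0<a\le1/2$.

\begin{remark}
The method applies to individual fibers too. For fixed $d\ge2$, the diameter of any fiber is within constant factors of the range of the $(d+1)$st moment on it, divided by $(1+\sigma)^{d+1}$. This is Corollary~\ref{cor:fiber} in Section~\ref{sec:deferred}.
\end{remark}

\begin{remark}
Both lower bounds on $\Delta_d$ are witnessed by the parity of the sum, that is, by $G_p(-1)=\prod_i(1-2p_i)$. This gives Theorem~\ref{thm:main} a matrix form. Let $A$ and $B$ be Hermitian matrices of the same size and of norm at most $1$, with $\tr A^k=\tr B^k$ for all $k\le d$. Then the supremum of $|\det A-\det B|$, over all sizes, is $2^{1-d}(1+\Theta(d^{-1/2}))$. We do not know whether $\sqrt d\,(2^d\Delta_d-1)$ converges.
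\end{remark}

\subsection{Outline of Proof of Theorem~\ref{thm:exchange}}

Equality of moments makes $h_{p,q}$ orthogonal to all polynomials of degree less than $d$, so it changes sign at least $d$ times. We can therefore find $d+1$ coins whose required displacements alternate in direction. Form the polynomial whose roots are their biases, and vary its constant term. The roots then move in alternating directions as well, so for one sign of the variation all of them approach their targets. We stop when the first one arrives, and repeat.

\subsection{Outline of Proofs of Theorems~\ref{thm:variance} and~\ref{thm:capacity}}

Since the walk is monotone, its length is $\sum_i|p_i-q_i|$, which is $O(\sigma^2)$ for sorted vectors regardless of $n$. It remains to bound the gain per unit length. This ratio is at most the product of the off-diagonal entries of a Jacobi matrix whose eigenvalues are the moving biases. Two trace inequalities then show that an exchange is efficient only when the moving coins have total variance close to $d/8$. Any further variance belongs to the rest, where it damps the effect of the exchange. This gives Theorem~\ref{thm:variance}.

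For Theorem~\ref{thm:capacity} there are two cases. If the walk stays in $K$, the gain per unit length is bounded by the Chebyshev constant of $K$. If some coin crosses a gap of $K$, we show that the variance is exponentially large in $d$, and Theorem~\ref{thm:variance} applies.

\subsection{Related Work}\label{sec:related}

Inequality~\eqref{eq:DP} is derived in~\cite{DP15} from Roos's expansion around a Binomial distribution~\cite{Roos00}. The terms of that expansion are controlled by powers of $1-\sigma^2/(n\bar p(1-\bar p))$, where $\bar p$ is the average bias, and this quantity can be arbitrarily close to $1$ when the biases range over $[0,1]$. Diakonikolas, Kane and Stewart~\cite{DKS16b} proved a moment matching lemma that improves with the variance and, unlike our results, tolerates errors in the moments. It too treats the biases below and above $1/2$ separately. Versions for Poisson Multinomial distributions~\cite{DKT15,CDS17} likewise divide the summands into groups. We know of no earlier published bound that decays exponentially in $d$, uniformly over all Poisson Binomial distributions, when only the moments of the two sums agree.

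The Chebyshev example is due to Diakonikolas, Kane and Stewart~\cite[Appendix~B]{DKS16a}, who use it to show that $\Delta_d\ge4^{-d}$. Our lower bound $2^{-d}$ is its exact evaluation. They also show that sums of independent $\{0,1,2\}$-valued variables can share any number of moments and have disjoint supports, so Theorem~\ref{thm:main} has no analogue for such sums. The same paper reduces the size of the cover of~\cite{DP15}; we make no claim about cover sizes. Two-sided estimates in the spirit of Corollary~\ref{cor:fiber} are classical when one moment is matched: see Barbour and Hall~\cite{BH84} for Poisson approximation and Ehm~\cite{Ehm91} for Binomial approximation.

A $1$-exchange is a transfer in the sense of Hardy, Littlewood and P\'olya~\cite{HLP52}, and Hoeffding~\cite{Hoe56} applied such moves to sums of indicators. Fibers in $\mathbb R^n$ are known as Vandermonde varieties. Their connectedness up to permutations, and the extrema of the next power sum on them, were studied by Arnold, Givental and Kostov~\cite{Arn86,Giv87,Kos89}. Closest to Theorem~\ref{thm:exchange} is the work of Brady~\cite{Bra11}. He uses the same elementary move, analyzes extreme members by counting sign changes, and builds paths that increase in a higher order majorization when an endpoint is extreme, when $d=2$, or when $n\le d+2$. Theorem~\ref{thm:exchange} gives a different property, monotonicity of each coordinate, for every pair and every $d$. Its proof is modeled on the conformal decomposition of a vector into elementary vectors~\cite{Roc69}. Finally, Lemma~\ref{lem:range} is a majorant argument of Chebyshev--Markov type~\cite{KN77}, and Lemma~\ref{lem:weighted} uses the classical solution of extremal problems for Bernstein--Szeg\H o weights~\cite{Ach56}.

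\section{Preliminaries}\label{sec:prelim}

Throughout, $N:=d+1$, and $V(p):=\sum_ip_i(1-p_i)$ is the variance of $\PBD(p)$. Implied constants are absolute unless we say otherwise.

\medskip\noindent{\em Total variation distance:} For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. Then $\|fg\|\le\|f\|\,\|g\|$, and
\begin{equation}\label{eq:tv}
\dtv pq=\tfrac12\|G_p-G_q\|\ge\tfrac12|G_p(z)-G_q(z)|\qquad\text{whenever }|z|=1.
\end{equation}

\noindent{\em Moments:} If $X$ has law $\PBD(p)$, then $e_k(p)=\E\binom Xk$. So $p\sim_dq$ if and only if $e_k(p)=e_k(q)$ for all $k\le d$. By Newton's identities, this holds if and only if $\sum_if(p_i)=\sum_if(q_i)$ for all polynomials $f$ of degree at most $d$. Since $\sum_if(q_i)-\sum_if(p_i)=\int h_{p,q}f'$, it is also equivalent to $h_{p,q}$ being orthogonal to all polynomials of degree less than $d$. In that case Newton's identities further give, for every monic polynomial $P$ of degree $d$,
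\begin{equation}\label{eq:newton}
\int_0^1h_{p,q}(t)P(t)\,dt=\frac1N\sum_i\big(q_i^N-p_i^N\big)=(-1)^d\big(e_N(q)-e_N(p)\big).
\end{equation}

\noindent{\em Sign changes:} The number of sign changes of $h$ is the largest $k$ for which there are $t_0<\dots<t_k$ with $h(t_{j-1})h(t_j)<0$ for all $j$. For a non-crossing pair, $|h_{p,q}|=\sum_i\mathbf 1_{J_i}$, and $h_{p,q}$ has the sign of $q_i-p_i$ throughout $J_i$.

\medskip\noindent{\em Chebyshev pairs:} Suppose that $x,x'\in[0,1]^M$ and that the polynomials $\prod_i(t-x_i)$ and $\prod_i(t-x_i')$ differ by a constant $c$. Then
\begin{equation}\label{eq:shift}
x\sim_{M-1}x',\qquad G_{x'}-G_x=\pm c\,(z-1)^M,\qquad\dtv x{x'}=2^{M-1}|c|.
\end{equation}
Let $T_M$ be the Chebyshev polynomial, $T_M(\cos\phi)=\cos M\phi$. The {\em Chebyshev pair of size $M$} on an interval $[a,b]$ of length $L$ consists of the root vectors, with multiplicity, of the two polynomials $T_M((2t-a-b)/L)\pm1$. Here $|c|=4(L/4)^M$, so the distance is $2(L/2)^M$. Each vector has the form $(\frac{a+b}2+\frac L2\cos\phi_j)_j$, with $M$ angles equally spaced around the circle. Its entries thus sum to $M(a+b)/2$ when $M\ge2$, and on $[0,1]$ it has $V=M/8$ when $M\ge3$.

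\medskip\noindent{\em Capacity:} For compact $K\subset\mathbb R$, let ${\rm ch}_d(K)$ be the least value of $\max_K|P|$ over monic polynomials $P$ of degree $d$. For instance, ${\rm ch}_d([0,1])=2\cdot4^{-d}$. We use three standard facts~\cite[Chapter~5]{Ran95}. First, ${\rm ch}_d(K)^{1/d}\to\capa(K)$. Second, capacity is monotone and continuous along increasing unions. Third, if $T$ has degree $k$ and leading coefficient $\Lambda$, then the preimage of $[-1,1]$ in $\mathbb C$ under $T$ has capacity $(2|\Lambda|)^{-1/k}$.

\medskip The next two lemmas are proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:smooth}
Let $R$ be a possibly empty vector of biases, and let $V=V(R)$.
\begin{enumerate}
\item[(i)] For all $d\ge0$, $\displaystyle\ \|(z-1)^{d+1}G_R\|\le\frac{2(d+1)}\pi\int_0^\pi\big(2\sin\tfrac\theta2\big)^de^{-2V\sin^2(\theta/2)}\,d\theta$.
\item[(ii)] For all $d\ge2$, $\ \|(z-1)^{d+1}G_R\|\le2^{d+1}/(1+V)$.
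\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:length}
If $p,q\in[0,1]^n$ are sorted, $p\sim_2q$ and $V(p)=\sigma^2$, then $\int|h_{p,q}|=\sum_i|p_i-q_i|\le8\sigma^2$.
\end{lemma}

\subsection{Results from Approximation Theory}

The following three results are needed only for lower bounds: the first two for~\eqref{eq:main}, and the third for Theorem~\ref{thm:capacity}.

\begin{theorem}[Jackson; see~\cite{Ach56}]\label{thm:jackson}
An even, $2\pi$-periodic $C^2$ function $u$ is within $O(\max|u''|/d^2)$, in the uniform norm, of a cosine polynomial of degree at most $d$.
\end{theorem}

\begin{theorem}[Erd\H os--Tur\'an, in the form of~{\cite[Theorem~2]{Sou19}}]\label{thm:ET}
Let $\Pi$ be a monic polynomial of degree $M$ with $|\Pi(0)|=1$, and let $\kappa=\frac1{2\pi}\int_0^{2\pi}\log^+|\Pi(e^{\ii\phi})|\,d\phi$. The number of zeros of $\Pi$ whose argument lies in a given arc of length $\ell$ differs from $M\ell/(2\pi)$ by at most $\frac8\pi\sqrt{M\kappa}$.
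\end{theorem}

\begin{theorem}[see~\cite{Tot01}]\label{thm:totik}
Given finitely many disjoint compact intervals of positive length, one can move their endpoints by arbitrarily small amounts so that their union becomes $\{t\in\mathbb C:T(t)\in[-1,1]\}$ for some real polynomial $T$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The Chebyshev pair of size $N$ shows that $\Delta_d([a,b])\ge L^{d+1}2^{-d}$ for all $d\ge1$. It remains to prove the upper bounds and the lower bound in~\eqref{eq:main}.

\subsection{The Upper Bounds}

The bound $\Delta_d\le4\cdot2^{-d}$ is trivial for $d\le2$, so let $d\ge3$. Fix a fiber $\F$ in $[a,b]^n$. If $n\le d$, all its members have the same generating function, so assume $n\ge N$. Since $\F$ is compact, $e_N$ has a maximizer $p^+$ and a minimizer $p^-$ on it. Define
$$\Gamma:=e_N(p^+)-e_N(p^-),\qquad V_*:=\min\{V(R):R\text{ is a member of $\F$ with $N$ coordinates deleted}\}.$$

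\begin{lemma}\label{lem:diam}
For all $p,q\in\F$, $\ \dtv pq\le2^d\,\Gamma/(1+V_*)$.
\end{lemma}

\begin{proof}
Fibers are closed under permutations, so we may take all vectors to be sorted. Let $r\in\F$, and apply Theorem~\ref{thm:exchange}(b) to the pair $(p^\pm,r)$, unless the two are equal. The walk is monotone, so it stays in $\F$, and every rest has variance at least $V_*$. The gains have one sign, so $\sum_j|\gamma_j|=|e_N(r)-e_N(p^\pm)|$. By~\eqref{eq:decomp} and Lemma~\ref{lem:smooth}(ii),
$$\dtv r{p^\pm}\le\frac{2^d\,|e_N(r)-e_N(p^\pm)|}{1+V_*},\qquad\text{and so}\qquad\dtv r{p^+}+\dtv r{p^-}\le\frac{2^d\,\Gamma}{1+V_*}.$$
Add the last inequality for $r=p$ and $r=q$. By the triangle inequality through $p^+$ and through $p^-$, the resulting left side is at least $2\dtv pq$.
\end{proof}

To bound $\Gamma$, parameterize $[a,b]$ by $t=a+L\sin^2(\phi/2)$, $\phi\in[0,\pi]$. Then $\cos\phi=(a+b-2t)/L$.

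\begin{lemma}\label{lem:range}
Let $g$ be a real polynomial of degree at most $d$ with $g(0)=1$, and let $W(t):=|g(e^{\ii\phi})|^2$. If
\begin{equation}\label{eq:W}
W(t)\le M\min\{1,\,Nt(1-t)\}\qquad\text{for all }t\in[a,b],
\end{equation}
then $\Gamma\le M\,L^N4^{-d}\,(1+V_*)$.
\end{lemma}

\begin{proof}
The function $W$ is a cosine polynomial in $\phi$ of degree at most $d$, hence a polynomial in $t$ of degree at most $d$. So $w:=\sum_iW(r_i)$ is the same for all $r\in\F$. Evaluate it at a member that attains $V_*$. Using the first bound in~\eqref{eq:W} on the $N$ deleted coordinates and the second on the others, we get $w\le MN(1+V_*)$.

Now let $F(t):={\rm Re}\big(e^{\ii N\phi}g(e^{-\ii\phi})^2\big)$, so that $|F|\le W$. This function is $\cos N\phi$ plus a combination of $\cos((N-k)\phi)$ for $1\le k\le2d$, and these frequencies are at most $d$ in absolute value. Hence $F$ is a polynomial in $t$ of degree $N$, with leading coefficient $\pm2^{2N-1}L^{-N}$. By~\eqref{eq:newton},
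$$2^{2N-1}L^{-N}\cdot N\Gamma=\Big|\sum_iF(p_i^+)-\sum_iF(p_i^-)\Big|\le2w\le2MN(1+V_*).\qedhere$$
\end{proof}

The factor $1+V_*$ cancels between the two lemmas. So any $g$ that satisfies~\eqref{eq:W} proves
$$\Delta_d([a,b])\le M\,L^{d+1}2^{-d}.$$
Before choosing $g$, note that $\frac1{t-a}+\frac1{b-t}\ge\frac1t+\frac1{1-t}$ on $(a,b)$. With $\zeta=e^{\ii\phi}$, this gives
\begin{equation}\label{eq:sin}
|1-\zeta^2|^2=4\sin^2\phi=\frac{16(t-a)(b-t)}{L^2}\le\frac{16\,t(1-t)}L.
\end{equation}

\begin{enumerate}
\item Take $g(\zeta)=1-\zeta^2$. By~\eqref{eq:sin} and $N\ge4$, condition~\eqref{eq:W} holds with $M=4/L$.

\item Let $d$ be so large that $\eta:=4/\sqrt{NL}\le1/2$. Put $\beta:=1-\eta$ and $m:=\lfloor d/2\rfloor$, and take
$$g(\zeta)=(1-\zeta^2)\sum_{k=0}^{m-1}\beta^k\zeta^{2k}=(1-\beta^m\zeta^{2m})\,\frac{1-\zeta^2}{1-\beta\zeta^2}.$$
On the unit circle $|1-\beta\zeta^2|^2=\eta^2+\beta|1-\zeta^2|^2$. So~\eqref{eq:sin} gives
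$$W(t)\le(1+\beta^m)^2\min\{1/\beta,\,Nt(1-t)\}.$$
Thus~\eqref{eq:W} holds with $M=(1+\beta^m)^2/\beta$, which is $1+O(d^{-1/2})$ for fixed $L$.

\item Take $g=1$. If $N\min\{a(1-a),b(1-b)\}\ge1$, then $Nt(1-t)\ge1$ on $[a,b]$ by concavity, and~\eqref{eq:W} holds with $M=1$.
\end{enumerate}
These choices prove the three numbered parts of the theorem. For $L=1$, the first two give the upper bounds on $\Delta_d$.

\subsection{The Lower Bound in~\eqref{eq:main}}\label{sec:lower}

Let $d$ be large, and write $t=\sin^2(\phi/2)$. Put $\alpha:=1/(100\sqrt N)$. Let $H$ be the weight that equals $2$ for $\phi<\alpha$ and $1$ otherwise, regarded as a function of either $t$ or $\phi$. Monic real polynomials $P$ of degree $d$ correspond bijectively to sine polynomials of the form
\begin{equation}\label{eq:S}
S(\phi):=(-4)^dP(t)\sin\phi=\sin N\phi+\sum_{k=1}^dc_k\sin k\phi.
\end{equation}
Choose $P$ to minimize
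$$I:=4^d\int_0^1H|P|\,dt=\frac12\int_0^\pi H|S|\,d\phi.$$
Comparison with $S=\sin N\phi$ shows that $I\le2$. The following is proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:weighted}
$I\ge1+\alpha/(4\pi)-O(1/N)$.
\end{lemma}

\noindent{\bf The pair.} Differentiating $I$ in the coefficients of $P$ shows that $H\sgn P$ is orthogonal to all polynomials of degree less than $d$. Hence $P$ changes sign $d$ times in $(0,1)$, and its roots cut $(0,1)$ into $N$ open intervals, which we call cells. Introduce one coordinate for each cell, and one more for each nonempty intersection of a cell with $\{\phi<\alpha\}$. For each coordinate $i$, let $p_i$ and $q_i$ be the endpoints of its interval, ordered so that $q_i-p_i$ has the sign of $P$ there.

The pair $(p,q)$ is non-crossing and $h_{p,q}=H\sgn P$ on $(0,1)$. So $p\sim_dq$, and Theorem~\ref{thm:exchange}(a) applies. The gains have one sign, and by~\eqref{eq:newton} their sum has absolute value $4^{-d}I$. Taking $z=-1$ in~\eqref{eq:decomp} and~\eqref{eq:tv}, we obtain
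\begin{equation}\label{eq:parity}
\dtv pq\ge2^{-d}\,I\,\min_jG_{R_j}(-1).
\end{equation}

\noindent{\bf The rests.} During the walk each coordinate stays in the closure of its cell and moves in the direction of $\sgn P$. An exchange moves $N$ coordinates in alternating directions, so it moves exactly one from each of the $N$ cells. Therefore every rest $R_j$ consists of one coordinate from each cell that meets $\{\phi<\alpha\}$.

We locate these cells with Theorem~\ref{thm:ET}. The polynomial defined by $\Pi(e^{\ii\phi})=2\ii e^{\ii N\phi}S(\phi)$ is monic of degree $2N$, and $\Pi(0)=-1$. Its zeros are the points $e^{\pm\ii\phi}$ for which $\phi$ is an endpoint of a cell. Since $\log^+x\le x$, we have $\kappa\le\frac2\pi\int_0^\pi|S|\le\frac8\pi$, so the error in Theorem~\ref{thm:ET} is at most $6\sqrt N$. It follows that $[0,\alpha]$ contains at most $7\sqrt N$ endpoints, and that $[\alpha,\alpha+20/\sqrt N]$ contains at least one.

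So at most $7\sqrt N$ cells meet $\{\phi<\alpha\}$. All but the last lie in $\{\phi\le\alpha\}$, and the last lies in $\{\phi\le21/\sqrt N\}$. As $t\le\phi^2/4$, the entries of $R_j$ sum to at most
$$\frac{7\sqrt N\alpha^2}4+\frac{111}N\le\frac\alpha{50}+\frac{111}N.$$
Consequently $G_{R_j}(-1)=\prod_{r\in R_j}(1-2r)\ge1-\alpha/25-O(1/N)$. By~\eqref{eq:parity} and Lemma~\ref{lem:weighted},
$$2^d\Delta_d\ge1+\Big(\frac1{4\pi}-\frac1{25}\Big)\alpha-O(1/N)=1+\Omega(d^{-1/2}).$$
This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:exchange}}\label{sec:exchange}

\subsection{One Exchange}\label{sec:one}

Let $h=h_{p,q}$. Since the pair is non-crossing and $p\ne q$, the step function $h$ is nonzero on some interval. If it had fewer than $d$ sign changes, some nonzero polynomial $f$ of degree less than $d$ would satisfy $hf\ge0$, contradicting $\int hf=0$. So there are points $t_0<\dots<t_d$ at which $h$ alternates in sign.

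For each $k$ choose a coordinate $i_k$ with $t_k\in J_{i_k}$, and write $x_k=p_{i_k}$, $y_k=q_{i_k}$ and $I_k=J_{i_k}$. Consecutive intervals have opposite directions and are therefore disjoint. Thus $I_0,\ldots,I_d$ are disjoint and lie in this order from left to right. Only consecutive ones can share an endpoint, and since their directions are opposite,
\begin{equation}\label{eq:touch}
\text{a common endpoint of $I_k$ and $I_l$, $k\neq l$, is either $x_k=x_l$ or $y_k=y_l$.}
\end{equation}

Let $A(t):=\prod_{k=0}^d(t-x_k)$ and $s:=\sgn h(t_d)$. On $I_k$ the factor $t-x_k$ has sign $s(-1)^{d-k}$, and exactly $d-k$ of the other factors are negative. So $sA>0$ on every $I_k$. By~\eqref{eq:touch} no $y_k$ is a root of $A$, and hence
$$c:=\min_ksA(y_k)>0.$$
For $0<u<c$, the intermediate value theorem gives a root $x_k(u)$ of $A-su$ in each $I_k$. These are all $d+1$ roots, so they are simple. They are therefore differentiable in $u$, with
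\begin{equation}\label{eq:speed}
\frac{d}{du}x_k(u)=\frac s{A'(x_k(u))}\ne0.
\end{equation}
In particular $x_k(u)$ is strictly monotone. As $u\to0$ it tends to $x_k$, the only root of $A$ in the closure of $I_k$. As $u\to c$ it tends to a point $x_k(c)\in I_k\cup\{y_k\}$, and $A-sc=\prod_k(t-x_k(c))$.

Let $p'$ be obtained from $p$ by replacing each $x_k$ with $x_k(c)$. By~\eqref{eq:shift}, the passage from $p$ to $p'$ is a $d$-exchange. Comparing the constant terms of $A$ and $A-sc$ shows that its gain is
\begin{equation}\label{eq:gain}
\gamma=(-1)^dsc=c\,\sgn h(t_0).
\end{equation}
By the choice of $c$, some $y_k$ is a root of $A-sc$, say $y_k=x_l(c)$. Then $y_k$ lies in the closure of $I_l$, so $y_k=y_l$ by~\eqref{eq:touch}. Hence coordinate $i_l$ has reached its target.

\subsection{The Whole Walk}

Every coordinate of $p'$ lies between the corresponding coordinates of $p$ and $q$. So $(p',q)$ is again non-crossing, and $p'\sim_dq$. We repeat the construction until we reach $q$. Each step lowers the number of coordinates in which the current vector differs from $q$, and Section~\ref{sec:one} shows that this number is at least $d+1$ whenever it is positive. So there are at most $n-d$ steps. Summing their effects on the generating function gives~\eqref{eq:decomp}.

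Suppose that (a) holds. Then $\sgn h(t_0)$ is the same for all alternating sequences $t_0<\dots<t_d$. Indeed, given two sequences that start with opposite signs, we could prefix the one that starts later with the first point of the other and obtain $d+1$ sign changes. For every vector $r$ on the walk, $h_{r,q}$ has the sign of $h$ wherever it is nonzero. So the points used at every step form an alternating sequence for $h$, and by~\eqref{eq:gain} all gains have the same sign.

Suppose that (b) holds. If $h$ alternated on $d+2$ points, we could make the first exchange with either the first or the last $d+1$ of them. By~\eqref{eq:gain}, one choice would raise $e_N$ and the other would lower it. Both results lie in the fiber, contrary to the extremality of $p$. So $h$ has exactly $d$ sign changes, and we are in case (a).

\section{Proof of Theorem~\ref{thm:variance}}\label{sec:variance}

Let $d\ge2$, $v:=\sigma^2/d$ and $\rho:=\rho(v)$. When $v\ge1/8$, put
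$$\lambda:=v-\tfrac18,\qquad\chi(s):=\tfrac s2\,e^{-2\lambda s^2}.$$
The maximum of $\chi$ on $[0,1]$ is attained where $s^{-2}=\max\{1,4\lambda\}$, and it equals $\rho$.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:jacobi}
Consider an exchange constructed as in Section~\ref{sec:one}, with gain $\gamma$. Let $\ell$ be the total distance traveled by the moving coordinates, let $U:=V(x_0,\ldots,x_d)$ be their variance, and let $\tau:=|\gamma|/\ell$. Then $\tau\le2\cdot4^{-d}$, and
$$2(d-1)(2\tau)^{2/(d-1)}\le U\le\frac N4-2d\,\tau^{2/d}.$$
\end{lemma}

\begin{proof}
Applying~\eqref{eq:newton} to the exchange gives $|\gamma|\le\ell\,{\rm ch}_d([0,1])$, which is the first claim.

By~\eqref{eq:speed} and the mean value theorem, there is a $u\in(0,c)$ for which the distinct points $\xi_k:=x_k(u)\in(0,1)$ satisfy $\sum_k1/|A'(\xi_k)|=\ell/c=1/\tau$. Since $d\ge2$, we have $V(\xi)=U$. Let $\nu$ be the probability measure with mass $\tau/|A'(\xi_k)|$ at $\xi_k$. As $A'(\xi_k)=\prod_{l\ne k}(\xi_k-\xi_l)$, Lagrange interpolation gives $\sum_kP(\xi_k)/A'(\xi_k)=1$ for every monic $P$ of degree $d$. Hence $\|P\|_{L^2(\nu)}\ge\|P\|_{L^1(\nu)}\ge\tau$.

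Let $J$ be the Jacobi matrix of $\nu$, that is, the matrix of multiplication by $t$ in the basis of orthonormal polynomials of degrees $0,\ldots,d$. It is symmetric and tridiagonal, with eigenvalues $\xi_0,\ldots,\xi_d$. The product of its entries $\beta_j:=J_{j-1,j}>0$, $1\le j\le d$, is the norm of the monic orthogonal polynomial of degree $d$. So $\prod_j\beta_j\ge\tau$. By the inequality of arithmetic and geometric means,
$$\frac N4-U=\tr\big(J-\tfrac12{\rm Id}\big)^2\ge2\sum_{j=1}^d\beta_j^2\ge2d\,\tau^{2/d}.$$

For the lower bound on $U$, note that $J$ and ${\rm Id}-J$ are positive definite. Take Cholesky factorizations $J=B^TB$ and ${\rm Id}-J=C^TC$, in which $B$ and $C$ are upper bidiagonal. Then
$$\beta_j=B_{j-1,j-1}B_{j-1,j}=-C_{j-1,j-1}C_{j-1,j},$$
and $U=\tr J({\rm Id}-J)$ is the sum of the squares of the entries of $BC^T$. For $1\le j\le d-1$, the entries of $BC^T$ in positions $(j-1,j)$ and $(j,j-1)$ are $B_{j-1,j}C_{j,j}$ and $B_{j,j}C_{j-1,j}$. The product of these $2(d-1)$ entries has absolute value
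$$\frac{\prod_{j=1}^d\beta_j^2}{|B_{0,0}C_{0,0}|\,|B_{d-1,d}C_{d-1,d}|}\ge4\tau^2,$$
because $B^TB+C^TC={\rm Id}$ forces $B_{i,j}^2+C_{i,j}^2\le1$ for all $i,j$. The inequality of arithmetic and geometric means now gives $U\ge2(d-1)(4\tau^2)^{1/(d-1)}$.
\end{proof}

Let $p\sim_dq$ be distinct and sorted, with variance $\sigma^2$, and take the walk of Section~\ref{sec:exchange}. Write $\ell_j$, $U_j$ and $\tau_j$ for the quantities of Lemma~\ref{lem:jacobi} at step $j$. Then $V(R_j)=\sigma^2-U_j$. By monotonicity and Lemma~\ref{lem:length}, $\sum_j\ell_j\le8\sigma^2$. So~\eqref{eq:decomp} gives
\begin{equation}\label{eq:perlength}
\dtv pq\le4\sigma^2\max_j\ \tau_j\,\|(z-1)^NG_{R_j}\|.
\end{equation}

\subsubsection{The Case $v\le1/8$}

Since $U_j\le\sigma^2$, Lemma~\ref{lem:jacobi} gives $2\tau_j\le(\sigma^2/(2d-2))^{(d-1)/2}$. The norm in~\eqref{eq:perlength} is at most $2^N$. Hence
$$\dtv pq\le8\sigma^2\Big(\frac{2\sigma^2}{d-1}\Big)^{(d-1)/2}\le d\,\sqrt e\,(2v)^{(d-1)/2}=\sqrt e\,d\,\rho^{d-1}.$$

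\subsubsection{The Case $v\ge1/8$}

Fix $j$ and write $\tau_j=2(\omega/4)^d$. Lemma~\ref{lem:jacobi} gives $0<\omega\le1$ and $U_j\le N/4-d\omega^2/8$. Therefore
$$V(R_j)\ge d\lambda-\frac14-\frac{d(1-\omega^2)}8.$$
Since $\omega e^{(1-\omega^2)/4}\le1$, for all $s\in[0,1]$ we have
$$\tau_j(2s)^de^{-2V(R_j)s^2}\le2\sqrt e\,\big(\omega e^{(1-\omega^2)/4}\big)^d\chi(s)^d\le2\sqrt e\,\rho^{d-1}\chi(s).$$
From $\theta/\pi\le\sin(\theta/2)\le\theta/2$ on $[0,\pi]$ we get $\int_0^\pi\chi(\sin\frac\theta2)\,d\theta=O(\min\{1,1/\lambda\})=O(1/v)$. So Lemma~\ref{lem:smooth}(i) and~\eqref{eq:perlength} give
$$\dtv pq=O\big(\sigma^2N\rho^{d-1}/v\big)=O\big(d^2\rho^{d-1}\big).$$

\subsection{The Lower Bound}

\subsubsection{The Case $1\le\sigma^2\le N/8$}

Let $k:=\lceil N/2\rceil$ and $L:=\sigma^2/k\le1/4$. Take the Chebyshev pair of size $k$ on $[0,L]$, and replace each entry $x$ of each vector by the two solutions of $t(1-t)=x$. This yields $p,q\in[0,1]^{2k}$, each of variance $kL=\sigma^2$. The monic polynomials with these roots have the form $(-1)^k\prod_x(t(1-t)-x)$, so they differ by the constant $\pm4(L/4)^k$. By~\eqref{eq:shift} and $2k-1\ge d$, we have $p\sim_dq$ and $\dtv pq=2L^k$. Since $k\le(d+2)/2$,
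$$L^k\ge\Big(\frac{2vd}{d+2}\Big)^{(d+2)/2}\ge e^{-2}(2v)^{3/2}(2v)^{(d-1)/2}\ge e^{-2}d^{-3/2}\rho^{d-1}.$$
The last step uses $v\ge1/d$ and the inequality $\rho(v)\le\sqrt{2v}$, which holds for all $v$.

\subsubsection{The Case $\sigma^2>N/8$}

Let $s$ maximize $\chi$ on $[0,1]$, and choose $\theta\in(0,\pi]$ with $\sin(\theta/2)=s$. Put
$$m:=\max\Big\{1,\Big\lfloor\frac1{2Ns^2}\Big\rfloor\Big\}\ge\frac1{4Ns^2},\qquad V':=\sigma^2-\frac{mN}8\le d\lambda.$$
If $m\ge2$, then $mN\le1/(2s^2)=2\lambda\le\sigma^2$. So $V'>0$ in all cases. Let $p$ and $q$ consist of $m$ copies of the first and of the second vector, respectively, of the Chebyshev pair of size $N$ on $[0,1]$. Append to both the same $M$ equal coordinates, of total variance $V'$. Then $p\sim_dq$, and the variance is $\sigma^2$. At $z=e^{\ii\theta}$ the appended coordinates contribute a factor of modulus $(1-4V's^2/M)^{M/2}$, which tends to $e^{-2V's^2}\ge e^{-2d\lambda s^2}$ as $M\to\infty$.

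Let $\varphi_1$ and $\varphi_2$ be the characteristic functions at $\theta$ of the two Chebyshev distributions, centered at their common mean. By~\eqref{eq:shift}, $|\varphi_1-\varphi_2|=4(s/2)^N$. We claim that
$$|\varphi_1^m-\varphi_2^m|\ge\tfrac m3\,|\varphi_1-\varphi_2|.$$
This is clear for $m=1$. For $m\ge2$ we have $|\varphi_i-1|\le\theta^2N/16\le Ns^2\le1/(2m)$. So each of the $m$ products $\varphi_1^j\varphi_2^{m-1-j}$ is within $\sqrt e-1<2/3$ of $1$, and the claim follows. By~\eqref{eq:tv} and $2\lambda s^2\le1/2$,
$$\Delta_{d,\sigma}\ge\frac12\cdot\frac1{12Ns^2}\cdot4\Big(\frac s2\Big)^{d+1}e^{-2d\lambda s^2}=\frac{e^{-2\lambda s^2}}{24N}\,\rho^{d-1}\ge\frac{\rho^{d-1}}{24\sqrt e\,N}.$$

\section{Proof of Theorem~\ref{thm:capacity}}\label{sec:capacity}

We begin with the upper bound. Let $d\ge2$, let $p,q\in K^n$ be distinct and sorted with $p\sim_dq$, and let $\sigma^2$ be their variance. The integer-valued function $h=h_{p,q}$ is constant on each component of $\mathbb R\setminus K$, and it vanishes on the two unbounded components.

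Suppose first that $h$ vanishes outside $K$. Then all intervals swept in the walk of Theorem~\ref{thm:exchange} lie in $K$. Applying~\eqref{eq:newton} to each exchange and using Lemma~\ref{lem:length}, we get $\sum_j|\gamma_j|\le8\sigma^2{\rm ch}_d(K)$. Also $\sigma^2\le V(R_j)+N/4\le N(1+V(R_j))$. So Lemma~\ref{lem:smooth}(ii) gives
$$\dtv pq\le8N\,2^d\,{\rm ch}_d(K).$$

Otherwise $h$ equals a nonzero integer on one of the finitely many gaps $(a,b)$ of $K$. The polynomial
$$f(t):=\big(1+(t-a)(b-t)\big)^{\lfloor(d-1)/2\rfloor}$$
is orthogonal to $h$, and $0\le f\le1$ on $[0,1]\setminus(a,b)$. Hence
$$e^{\Omega(d)}\le\int_a^bf\le\Big|\int_a^bhf\Big|=\Big|\int_{[0,1]\setminus(a,b)}hf\Big|\le8\sigma^2$$
for large $d$, with constants that depend only on $K$. Theorem~\ref{thm:variance} then gives $\dtv pq\le e^{-\Omega(d^2)}$. Together, the two cases show that $\limsup_d\Delta_d(K)^{1/d}\le2\capa(K)$.

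\smallskip For the lower bound, fix $\eta>0$. Shrink the component intervals of $K$ slightly and apply Theorem~\ref{thm:totik}. This gives a real polynomial $T$, of some degree $k$, such that $E:=T^{-1}([-1,1])$ is contained in $K$ and $\capa(E)\ge\capa(K)-\eta$. Let $m:=\lceil N/k\rceil$ and $M:=mk$, so that $N\le M<N+k$. The two polynomials $T_m\circ T\pm1$ have degree $M$, and all their roots lie in $E$. Their common leading coefficient has absolute value $\frac12\capa(E)^{-M}$. After division by it, they differ by $\pm4\capa(E)^M$. So~\eqref{eq:shift} gives
$$\Delta_d(K)\ge2\,(2\capa(E))^M.$$
Take $d$th roots, let $d\to\infty$, and then let $\eta\to0$.

\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(i) Multiplying a polynomial by $1-r+rz$, where $r\in[0,1]$, does not increase the number of sign changes of its coefficient sequence. Indeed, it amounts to inserting a convex combination between each two neighboring terms and then deleting the original terms. So the coefficients of $(z-1)^{d+1}G_R$ change sign at most $d+1$ times.

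Up to sign, these coefficients are the successive differences of the coefficients $(f_k)_{k\in\mathbb Z}$ of $(z-1)^dG_R$. The sequence $(f_k)$ thus consists of at most $d+2$ monotone runs, and it starts and ends at $0$. Hence $\|(z-1)^{d+1}G_R\|\le2(d+1)\max_k|f_k|$. Now bound $f_k$ by Fourier inversion, using $|e^{\ii\theta}-1|=2|\sin\frac\theta2|$ and
$$|G_R(e^{\ii\theta})|^2=\prod_{r\in R}\big(1-4r(1-r)\sin^2\tfrac\theta2\big)\le e^{-4V\sin^2(\theta/2)}.$$

(ii) By submultiplicativity it suffices to treat $d=2$, and we may assume $V>0$. Part (i) with $d=0$, together with $e^{-x}\le1/(1+x)$, shows that for any vector $R'$,
$$\|(z-1)G_{R'}\|\le\frac2\pi\int_0^\pi\frac{d\theta}{1+V(R')(1-\cos\theta)}=\frac2{\sqrt{1+2V(R')}}.$$
Split $R$ into a prefix, a single coordinate $r$ and a suffix, in such a way that the variances $V_1$ and $V_2$ of the prefix and the suffix are at most $V/2$. With $V_0:=r(1-r)$ we then have $|V_1-V_2|\le V_0$, and so
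$$(1+2V_1)(1+2V_2)=(1+V_1+V_2)^2-(V_1-V_2)^2\ge(1+V_1+V_2)^2(1-V_0^2)^2.$$
Also $\|(z-1)(1-r+rz)\|=2\max\{r,1-r\}\le2(1-V_0)$. Assigning one factor $z-1$ to each of the three parts, we obtain
$$\|(z-1)^3G_R\|\le\frac{8(1-V_0)}{(1+V_1+V_2)(1-V_0^2)}=\frac8{(1+V_1+V_2)(1+V_0)}\le\frac8{1+V}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
The equality holds because sorted pairs are non-crossing. Let $\bar p$ and $\bar q$ be obtained by rounding each entry to the nearer of $0$ and $1$, with $1/2$ rounded down. Since $\min\{t,1-t\}\le2t(1-t)$, both $\|p-\bar p\|_1$ and $\|q-\bar q\|_1$ are at most $2\sigma^2$. The vectors $\bar p$ and $\bar q$ are sorted and $\{0,1\}$-valued, so $\|\bar p-\bar q\|_1=|\sum_i\bar p_i-\sum_i\bar q_i|$. This is at most $4\sigma^2$, because $\sum_ip_i=\sum_iq_i$. Adding the three bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
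Fix an even $C^2$ function $\psi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and has integral $1$. Let $u(\phi):=1-\frac12\psi(\phi/\alpha)$ on $[-\pi,\pi]$, extended periodically. Then $u\ge1/H$ on $[0,\pi]$, the mean of $u$ is $1-\alpha/(4\pi)$, and $\max|u''|=O(N)$. Applying Theorem~\ref{thm:jackson} and adding a small constant, we find real numbers $g_0,\ldots,g_d$ with
$$u(\phi)\le\sum_{k=0}^dg_k\cos k\phi\le u(\phi)+O(1/N).$$
Let $g(\zeta):=\sum_kg_k\zeta^k$. Its real part is at least $1/2$ on the unit circle, hence on the closed unit disk, so $g$ has no zeros there. Moreover, for $\phi\in[0,\pi]$,
$$\frac1{|g(e^{\ii\phi})|}\le H,\qquad\text{and}\qquad0<g_0\le1-\frac\alpha{4\pi}+O(1/N).$$

The functions $D(\zeta):=\zeta^N/g(\zeta)$ and $B(\zeta):=\zeta^{2N}g(1/\zeta)/g(\zeta)$ are analytic on the closed disk and have real Taylor coefficients, and $B(0)=0$. On the circle write $D=e^{\ii\Theta}/|g|$, so that $B=e^{2\ii\Theta}$. The Fourier series of the square wave gives
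$$f:=\frac{\sgn(\sin\Theta)}{|g|}=\frac4\pi\sum_{k\ge0}\frac{{\rm Im}(DB^k)}{2k+1},$$
with uniformly bounded partial sums. For $k\ge1$ the function $DB^k$ vanishes at $0$ to order greater than $N$. So ${\rm Im}(DB^k)$ is a sine series in $\phi$ with frequencies above $N$, and by~\eqref{eq:S} it is orthogonal to $S$ on $[0,\pi]$. The series of ${\rm Im}\,D$ begins with $g_0^{-1}\sin N\phi$. Since $|f|\le H$, we conclude that
$$I=\frac12\int_0^\pi H|S|\,d\phi\ge\frac12\int_0^\pi fS\,d\phi=\frac12\cdot\frac4\pi\cdot\frac\pi{2g_0}=\frac1{g_0}\ge1+\frac\alpha{4\pi}-O(1/N).\qedhere$$
\end{proof}

\begin{corollary}\label{cor:fiber}
Let $d\ge2$, let $\F$ be a fiber in $[a,b]^n$ with variance $\sigma^2$, and let $\mu_{d+1}(r)$ denote the $(d+1)$st moment of $\PBD(r)$. For every extreme member $p$ of $\F$ and every $q\in\F$,
$$\dtv pq=\Theta\left(\frac{|\mu_{d+1}(p)-\mu_{d+1}(q)|}{(1+\sigma)^{d+1}}\right).$$
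In particular, the diameter of $\F$ in total variation is $\Theta\big((\max_\F\mu_{d+1}-\min_\F\mu_{d+1})/(1+\sigma)^{d+1}\big)$. The implied constants depend only on $d$.
\end{corollary}

\begin{proof}
Sort $p$ and $q$, assume that they are distinct, and apply Theorem~\ref{thm:exchange}(b). The gains have one sign, and their sum has absolute value $\delta:=|\mu_N(p)-\mu_N(q)|/N!$.

We have $1+\sigma^2\le N(1+V(R_j))$. So Lemma~\ref{lem:smooth}(i) gives $\|(z-1)^NG_{R_j}\|=O((1+\sigma)^{-N})$, and the upper bound follows from~\eqref{eq:decomp}.

For the lower bound, let $\mu$ be the mean of $\PBD(p)$ and let $\theta:=1/(2\sigma+2N)$. A variable $Y$ with law $\PBD(R_j)$ has variance at most $\sigma^2$ and mean within $N$ of $\mu$. Hence
$$|e^{-\ii\theta\mu}G_{R_j}(e^{\ii\theta})-1|\le\theta\,\E|Y-\mu|\le\tfrac12.$$
By~\eqref{eq:decomp} and~\eqref{eq:tv}, $\dtv pq\ge\frac14\,\delta\,(2\sin\frac\theta2)^N=\Omega(\delta/(1+\sigma)^N)$.

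The diameter is at least $\dtv{p^+}{p^-}$, and by the triangle inequality it is at most twice the largest distance from $p^+$. This proves the last claim.
\end{proof}

\end{document}
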